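\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[KL expansion of TRBB by a change of variable]{Karhunen--Lo\`eve Expansion
of a Time-Rescaled Brownian Bridge by a Change of Variable in the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chhabra, Goswami and Haridas found the Karhunen--Lo\`eve (KL) expansion of a
two-parameter family of time-rescaled Brownian bridges (TRBBs) by converting a
Sturm--Liouville equation into Bessel's equation. We give a simpler proof of their
theorem. The identity $1/p-1/q=(q-p)/(pq)$ shows that, after a unitary change of
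variable, the covariance operator is that of an ordinary Brownian bridge. The
eigenvalues, the normalized eigenfunctions and their completeness are then read off
from the Fourier sine basis.
\end{abstract}

\maketitle

\section{Introduction}
The Karhunen--Lo\`eve (KL) expansion writes a centered Gaussian process as a series
in the eigenfunctions of its covariance operator, with independent normal
coefficients. For the Brownian bridge these eigenfunctions are sines. Once the bridge
is weighted or its time is rescaled, they are seldom elementary. Deheuvels and
Martynov \cite{DM} handled power weights by means of Bessel functions, and Nazarov and
Pusev \cite{NP} treated further weights in their work on small deviations.

With goodness-of-fit tests on $[0,1]$ in view, Chhabra, Goswami and Haridas \cite{CGH}
considered the time-rescaled Brownian bridge (TRBB) with clock
$t\mapsto\int_0^tf^2(s)\diff s$, where
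\begin{equation}\label{family}
f(t)=(at+b-\min(0,a))^{-\frac23},\qquad a\neq0,\quad b>0.
\end{equation}
Their main theorem \cite[Thm.~5.1]{CGH} says that the eigenfunctions, divided by an
explicit factor, solve a form of Bessel's equation of order $\frac12$. The proof
follows a method of Maccone (reference 30 of \cite{CGH}). It inserts that factor into
a Sturm--Liouville equation, expands the second derivatives, and reduces the claim to
the nonlinear identity $2ff''=5(f')^2$. To reach the KL expansion, one then solves
Bessel's equation, discards the second solution, imposes the condition at $t=1$, and
normalizes.

We work with the covariance function instead. A two-line computation shows that, in
the variable $\int_0^tf(s)\diff s$, it is the covariance of an ordinary Brownian
bridge multiplied by $\sqrt{f(s)f(t)}$. Since $f$ is the Jacobian of this change of
variable, the two covariance operators are unitarily equivalent. The eigenfunctions
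are thus found without transforming or solving any differential equation with variable
coefficients, and they come already normalized and complete.

The symmetry behind this computation is classical. In probability it is L\'evy's
projective invariance of Brownian motion; see Hida, Kubo, Nomoto and Yoshizawa
\cite{HKNY}. In spectral theory it accounts for Borg's inhomogeneous string
\cite{Borg}, which has the spectrum of a uniform string, and for Gottlieb's
isospectral strings \cite{Got}. Closest to our argument is Amore \cite{Amore}, who
uses the corresponding transformation rule for the Dirichlet Green's function to study
sum rules for these strings. The contribution of this note is to recognize the family
\eqref{family} as an instance of that symmetry (Remark~\ref{rem:borg}) and to draw a
short proof from it. The proof does not invoke any result of the works just mentioned.

Section~\ref{notationsec} fixes the notation. Section~\ref{KLsec} contains the proof
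of the main theorem and the resulting KL expansion. Section~\ref{testsec}, which is
independent of Section~\ref{KLsec}, shortens the proof of the other theorem of
\cite{CGH}, and Section~\ref{conclsec} concludes.

\section{Notations}\label{notationsec}
For $\ell>0$, let $B^\ell$ be the Brownian bridge on $[0,\ell]$, that is, the
continuous centered Gaussian process with covariance
$k_{B^\ell}(x,z)=\min(x,z)-xz/\ell$. For a continuous $f:[0,1]\to(0,\infty)$, put
\[
F(t):=\int_0^tf^2(s)\diff s,\qquad c:=F(1),\qquad
I(t):=\int_0^tf(s)\diff s,\qquad L:=I(1).
\]
The TRBB is $Y(t):=B^c(F(t))$, $t\in[0,1]$. Its covariance function and covariance
operator are
\begin{equation}\label{cov}
k_Y(s,t)=k_Y(t,s)=\frac{F(s)\,(c-F(t))}{c}\quad(s\le t),\qquad
\mathscr C_Yg(t)=\int_0^1k_Y(s,t)g(s)\diff s .
\end{equation}
The operator $\mathscr C_Y$ acts on $L^2([0,1])$, and $\mathscr C_{B^\ell}$ is defined
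likewise on $L^2([0,\ell])$. Eigenfunctions are identified with their continuous
representatives.

We recall two standard facts, with their proofs. First, since
$k_Y(s,t)=\int_0^tf^2(v)\bigl(\mathbf 1_{\{v\le s\}}-F(s)/c\bigr)\diff v$,
Fubini's theorem gives
\[
\mathscr C_Yg(t)=\int_0^tf^2(v)\left(\int_v^1g(s)\diff s
-\frac1c\int_0^1F(s)g(s)\diff s\right)\diff v .
\]
Also $k_Y(s,0)=k_Y(s,1)=0$. Hence, for every continuous $g$,
\begin{equation}\label{green}
\left(\frac{(\mathscr C_Yg)'}{f^2}\right)'=-g,\qquad
\mathscr C_Yg(0)=\mathscr C_Yg(1)=0 .
\end{equation}
Second, the orthonormal sine basis of $L^2([0,L])$ diagonalizes the covariance of the
ordinary bridge:
\begin{equation}\label{sine}
\mathscr C_{B^L}e_k=\Bigl(\frac{L}{k\pi}\Bigr)^2e_k,\qquad
e_k(x):=\sqrt{\frac2L}\,\sin\frac{k\pi x}{L},\quad k\ge1 .
\end{equation}
Indeed, by \eqref{green} with $f\equiv1$ and with $[0,L]$ in place of $[0,1]$, both
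sides have second derivative $-e_k$ and vanish at $0$ and $L$.

\section{KL expansion of TRBB}\label{KLsec}
In this section $f$ is given by \eqref{family}, and
\[
r(t):=f(t)^{-\frac12}=(at+b-\min(0,a))^{\frac13}.
\]
For either sign of $a$ we have $r\ge b^{1/3}$ on $[0,1]$, so $f$ is smooth and positive
there. The following is the main theorem of \cite{CGH}.

\begin{theorem}[{\cite[Thm.~5.1]{CGH}}]\label{mainthm}
Let $\lambda_k$ be the $k$-th largest positive eigenvalue of $\mathscr C_Y$, and let
$\phi_k$ be a corresponding eigenfunction. Then
\begin{equation}\label{SL}
\frac{\diff}{\diff t}\left[\frac{\phi_k'(t)}{f^2(t)}\right]
+\frac{\phi_k(t)}{\lambda_k}=0,\qquad \phi_k(0)=\phi_k(1)=0 .
\end{equation}
Moreover, with $\chi:=\sqrt{fI}$ and $\psi_k:=I/\sqrt{\lambda_k}$, the function
$y_k:=\phi_k/\chi$ on $(0,1]$ satisfies
\begin{equation}\label{bessel}
\psi_k(t)\frac{\diff}{\diff t}\left[\frac{\psi_k(t)}{\psi_k'(t)}\,y_k'(t)\right]
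+\left[\psi_k^2(t)-\frac14\right]\psi_k'(t)\,y_k(t)=0,\qquad t\in(0,1).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The covariance.} We have $r'=\frac a3f$, and so $(-1/r)'=\frac a3f^2$. Therefore
\begin{equation}\label{increment}
F(t)-F(s)=\frac3a\left(\frac1{r(s)}-\frac1{r(t)}\right)
=\frac3a\,\frac{r(t)-r(s)}{r(s)r(t)}=\frac{I(t)-I(s)}{r(s)r(t)} .
\end{equation}
Apply this to the three increments $F(s)-F(0)$, $F(1)-F(t)$ and $F(1)-F(0)$ in
\eqref{cov}. The factors $r(0)$ and $r(1)$ cancel, leaving, for $s\le t$,
\begin{equation}\label{kernel}
k_Y(s,t)=\frac1{r(s)r(t)}\,\frac{I(s)\,(L-I(t))}{L}
=\sqrt{f(s)f(t)}\;k_{B^L}(I(s),I(t)).
\end{equation}
The first and last expressions are symmetric, so they agree for all $s,t\in[0,1]$.

\emph{The eigenfunctions.} Put $Uh:=\sqrt f\,(h\circ I)$. The substitution $x=I(s)$,
$\diff x=f(s)\diff s$, shows that $U$ is a unitary map from $L^2([0,L])$ onto
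$L^2([0,1])$. By \eqref{kernel}, the same substitution gives
\[
\mathscr C_YUh(t)=\sqrt{f(t)}\int_0^Lk_{B^L}(x,I(t))\,h(x)\diff x
=U\mathscr C_{B^L}h(t).
\]
By \eqref{sine}, the functions $Ue_k$ therefore form an orthonormal basis of
eigenfunctions of $\mathscr C_Y$, with the distinct eigenvalues $(L/k\pi)^2$. Thus, up
to a constant factor in $\phi_k$, which does not affect the linear equations
\eqref{SL} and \eqref{bessel},
\begin{equation}\label{eigenpairs}
\lambda_k=\Bigl(\frac L{k\pi}\Bigr)^2,\qquad
\phi_k=Ue_k=\sqrt{\frac{2f}{L}}\,\sin\psi_k .
\end{equation}

\emph{The two equations.} Taking $g=\phi_k$ in \eqref{green} gives \eqref{SL}. By
\eqref{eigenpairs}, $y_k$ is a constant multiple of $\Psi\circ\psi_k$, where
$\Psi(x):=x^{-1/2}\sin x$. From $x\Psi'=x^{1/2}\cos x-\frac12x^{-1/2}\sin x$ we get
\[
x(x\Psi')'+\bigl(x^2-\tfrac14\bigr)\Psi=0,\qquad x>0.
\]
Evaluating this at $x=\psi_k(t)$ and multiplying by $\psi_k'(t)$ gives \eqref{bessel},
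by the chain rule.
\end{proof}

The proof also contains the results that are deduced from the theorem in \cite{CGH},
namely Corollary~5.2 there and the explicit expansions that follow it.

\begin{corollary}\label{cor}
The eigenvalues of $\mathscr C_Y$ are simple and equal
\[
\lambda_k=\frac{L^2}{k^2\pi^2},\quad k\ge1,\qquad\text{where}\quad
L=\frac3{|a|}\left[(|a|+b)^{\frac13}-b^{\frac13}\right].
\]
The corresponding eigenfunctions
\[
\phi_k(t)=\sqrt{\frac2L}\;\frac1{r(t)}\,
\sin\left(k\pi\,\frac{r(t)-r(0)}{r(1)-r(0)}\right)
\]
form an orthonormal basis of $L^2([0,1])$. With $y_k(0):=0$, each $y_k$ is a constant
multiple of $J_{1/2}\circ\psi_k$ on $[0,1]$, where $J_{1/2}(x)=\sqrt{2/(\pi x)}\sin x$.
Finally, there are i.i.d.\ standard normal variables $\xi_k$ such that
\[
Y(t)=\frac{\sqrt{2L}}{\pi\,r(t)}\sum_{k=1}^\infty\frac{\xi_k}{k}\,
\sin\left(k\pi\,\frac{r(t)-r(0)}{r(1)-r(0)}\right)
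\]
in mean square, uniformly in $t\in[0,1]$.
\end{corollary}

\begin{proof}
Insert $I(t)=\frac3a(r(t)-r(0))$ into \eqref{eigenpairs}, and note that
$J_{1/2}=\sqrt{2/\pi}\,\Psi$. For the last assertion we use, as \cite{CGH} does, the KL
theorem \cite[Ch.~7]{HE}. It states that if $X$ is a centered measurable process on
$[0,1]$ with continuous covariance, and $(\lambda_k,\phi_k)$ are all its orthonormal
eigenpairs with $\lambda_k>0$, then the variables
$\xi_k:=\lambda_k^{-1/2}\int_0^1X(t)\phi_k(t)\diff t$ are centered and orthonormal, and
$X(t)=\sum_k\sqrt{\lambda_k}\,\xi_k\phi_k(t)$ in mean square, uniformly in $t$. For
$X=Y$ the $\xi_k$ are jointly Gaussian, hence i.i.d.\ standard normal.
\end{proof}

\begin{remark}\label{rem:borg}
By \eqref{increment}, the two clocks are related by the fractional linear map
\[
F=\frac{I}{r(0)\bigl(r(0)+aI/3\bigr)} .
\]
Formula \eqref{kernel} says that the processes $Y$ and $\sqrt f\,(B^L\circ I)$ have the
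same law, which is a case of L\'evy's projective invariance \cite{HKNY}. If
$\phi_k=v\circ F$, then \eqref{SL} becomes $v''+\lambda_k^{-1}\rho v=0$ on $[0,c]$, with
$\rho(x)=(1/r(0)-ax/3)^{-4}$. Up to scaling, $\rho$ is the density of Borg's string
\cite{Amore,Borg,Got}.
\end{remark}

\section{Unit distribution and goodness-of-fit}\label{testsec}
The other theorem of \cite{CGH} concerns the projections of the empirical process on a
KL basis. We use the central limit theorem, as is done there, and shorten only the
calculation of the covariance.

Let $f^2$ now be any probability density on $[0,1]$, so that $c=1$, and define $F$ and
$Y$ as before. Let $(\varLambda_k,\varphi_k)$ be orthonormal eigenpairs of
$\mathscr C_Y$. For a sample $T_1,\dots,T_n$ in $[0,1]$ with empirical distribution
function $F_n$, set
\[
\gamma_k^{(n)}:=\sqrt n\int_0^1(F_n-F)\varphi_k\diff t,\qquad
\eta_k(u):=\int_u^1\varphi_k\diff t-\int_0^1F\varphi_k\diff t .
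\]

\begin{theorem}[{\cite[Thm.~3.1]{CGH}}]
We have $\gamma_k^{(n)}=n^{-1/2}\sum_{i=1}^n\eta_k(T_i)$. If the $T_i$ are i.i.d.\ with
distribution function $F$, then for each fixed $m$ the vector
$(\gamma_1^{(n)},\dots,\gamma_m^{(n)})$ converges in distribution, as $n\to\infty$, to a
centered Gaussian vector with covariances
$\int_0^1\eta_j\eta_kf^2\diff u=\varLambda_k\delta_{jk}$.
\end{theorem}

\begin{proof}
Let $Z_i(t):=\mathbf 1_{\{T_i\le t\}}-F(t)$. Then $F_n-F=\frac1n\sum_iZ_i$ and
$\eta_k(T_i)=\langle Z_i,\varphi_k\rangle$, which proves the first claim. If $T_i$ has
distribution function $F$, the bounded process $Z_i$ is centered, with covariance
$F(\min(s,t))-F(s)F(t)=k_Y(s,t)$. By Fubini's theorem, $\eta_k(T_i)$ is centered and
\[
\int_0^1\eta_j\eta_kf^2\diff u=\mathbb E[\eta_j(T_i)\eta_k(T_i)]
=\langle\mathscr C_Y\varphi_k,\varphi_j\rangle=\varLambda_k\delta_{jk}.
\]
The multivariate central limit theorem for i.i.d.\ vectors now applies.
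\end{proof}

\section{Conclusion}\label{conclsec}
For the family \eqref{family}, the TRBB is, in law, the image of an ordinary Brownian
bridge of length $L=\int_0^1f(s)\diff s$ under a unitary map. This one fact gives the
main theorem of \cite{CGH} and the KL expansion, for both signs of $a$ at once. It also
explains why the eigenvalues depend on $a$ and $b$ only through $L$, and why they are
exactly proportional to $k^{-2}$.

\end{document}
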